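\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{tr}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\Hl}{\vec{H}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Hidden symmetries of the exponential map\\ on Carnot groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
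We ask whether the sub-Riemannian exponential map of a Carnot group has symmetries other than automorphisms and anti-automorphisms. Every symmetry that preserves time and cost deforms to a symmetry commuting with dilations, and the latter form a compact Lie group. We prove that, in any rank and step, this group acts faithfully on the quotient of step two, and we compute it for groups of step two. On free Carnot groups and on all Carnot groups of rank two it consists of (anti-)automorphisms only. In general it is larger. On the step two groups defined by nonzero 3-forms of comass at most one, an additional reflection gives the cut time of generic extremal trajectories.
\end{abstract}

\section*{Introduction}

Let $G$ be a Carnot group of step $k \geqslant 2$ and rank $r$. This means that $G$ is connected and simply connected, its Lie algebra is stratified,
$$
\g = \g_1 \oplus \dots \oplus \g_k, \qquad [\g_1, \g_j] = \g_{j+1}, \qquad \g_k \neq 0, \qquad \g_{k+1} = 0,
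$$
and $\g_1$ is a Euclidean space with an orthonormal basis $X_1, \dots, X_r$. We identify $G$ with $\g$ by exponential coordinates. The dilation $\delta_\varepsilon$ multiplies $\g_j$ by $\varepsilon^j$. The sub-Riemannian problem on $G$ (see~\cite{abb}) is
\begin{equation}
\label{eq-problem}
\frac12 \int_0^{t_1} |u|^2 \, dt \to \min, \qquad \dot g = \sum_{i=1}^r u_i X_i(g), \qquad g(0) = \id, \qquad g(t_1) = g_1 .
\end{equation}
Denote by $\rho(g)$ the sub-Riemannian distance from $\id$ to $g$. Normal extremals are the trajectories of the Hamiltonian $H(\lambda) = \frac12 \sum \lambda(X_i)^2$ on $T^*G$. \emph{The exponential map} is
$$
\Exp(p, t) = \pi \circ e^{t\Hl}(p), \qquad p \in \g^* = T^*_{\id}G, \qquad t \in \R_+ = (0, +\infty),
$$
where $\pi : T^*G \to G$ is the projection.

\begin{definition}
\label{def-symmetry}
A diffeomorphism $S : G \to G$ is \emph{a symmetry} if $S \circ \Exp = \Exp \circ s$ for some diffeomorphism $s$ of a set $\mathcal{W} \times \R_+$, where $\mathcal{W} \subset \g^*$ is open and dense and $s$ preserves the functions $t$ and $H$.
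\end{definition}

This is the definition of A.\,V.~Podobryaev~\cite{podobryaev}, with the added requirement that time and cost are preserved. The requirement is what makes symmetries useful. If an extremal trajectory reaches a fixed point of $S$ and differs from the symmetric trajectory, then this point is \emph{a Maxwell point}, beyond which the trajectory is not optimal. So one gets an upper bound for \emph{the cut time}, the last instant of optimality. Symmetries were used in this way for the following Carnot groups, among others.
\begin{enumerate}
\item Free groups of step two (O.~Myasnichenko~\cite{myasnichenko}, L.~Rizzi and U.~Serres~\cite{rizzi-serres}).
\item The Engel group (A.\,A.~Ardentov, Yu.\,L.~Sachkov~\cite{engel}).
\item The Cartan group (Yu.\,L.~Sachkov~\cite{dido}, A.\,A.~Ardentov and E.~Hakavuori~\cite{cartan}).
\item Groups of path geometries (A.~N\'avrat, L.~Zalabov\'a~\cite{navrat-zalabova}).
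\end{enumerate}

The general construction of~\cite{podobryaev} (see also~\cite{podobryaev-maxwell}) produces symmetries from automorphisms and anti-automorphisms of a Lie group that preserve $H$. On most Carnot groups there are few of these. So it is natural to ask whether the exponential map has other symmetries, which the group law does not reveal.

For isometries the analogous question is settled. An isometry of a Carnot group that fixes the identity is an automorphism (U.~Hamenst\"adt~\cite{hamenstadt}, E.~Le~Donne and A.~Ottazzi~\cite{ledonne-ottazzi}). But a symmetry has to preserve only the distance to one point. It need not preserve the horizontal distribution, as the inversion $g \mapsto g^{-1}$ shows. Thus its action on the higher layers is not a priori related to its action on the lower ones.

In step two, additional symmetries can be seen in explicit formulas. On a group of Heisenberg type the distance depends only on the norms of the two components of a point. More generally, the formulas of H.-Q.~Li~\cite{li} contain only the squares of the structure matrices. Changes of these matrices that keep their squares were used by Z.\,I.~Szab\'o~\cite{szabo} to construct isospectral metrics. In higher step no such formulas are available in general, and our proofs do not integrate the Hamiltonian system beyond step two.

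Section~\ref{section-results} contains the statements and their corollaries. The central fact is that a symmetry commuting with dilations is determined by its action on the first two layers. The proofs occupy Sections~\ref{section-proof-1} and~\ref{section-proof-2}. In Section~\ref{section-example} a hidden symmetry gives the cut time in problems where (anti-)automorphisms do not fix the generic cut point.

\section{\label{section-results}The main results}

A map between Carnot groups is called \emph{homogeneous} if it commutes with $\delta_\varepsilon$ for all $\varepsilon > 0$.

\begin{definition}
\emph{An equivalence} of Carnot groups is a homogeneous diffeomorphism $S : G \to G'$ such that $\rho' \circ S = \rho$. It is \emph{standard} if it is an isomorphism or an anti-isomorphism of groups, and \emph{hidden} otherwise. The group of equivalences $G \to G$ is denoted by $\Gamma(G)$.
\end{definition}

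The standard elements of $\Gamma(G)$ are exactly the (anti-)automorphisms that preserve the function $H$ on $\g^*$, i.e., the maps considered in~\cite{podobryaev}.

\begin{proposition}
\label{prop-principal}
The group $\Gamma(G)$ is a compact Lie group, and it coincides with the set of homogeneous symmetries. For any symmetry $S$ the maps $\delta_\varepsilon^{-1} S \delta_\varepsilon$ are symmetries, and as $\varepsilon \to +0$ they converge to an element of $\Gamma(G)$.
\end{proposition}

Let $G^{(j)}$ be the quotient of $G$ by the layers $\g_{j+1}, \dots, \g_k$. For $\nu \in \g_2^*$ define a skew-symmetric operator $J_\nu$ on $\g_1$ by $\langle J_\nu x, y \rangle = \nu([x, y])$, and put
$$
\JJ(G) = \{ (A, B) \in \OO(\g_1) \times \mathrm{GL}(\g_2) \ | \ A J_{B^*\nu}^2 = J_\nu^2 A \ \text{ for all } \nu \in \g_2^* \}.
$$
The same relation without the squares defines the isometric automorphisms of $G^{(2)}$.

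\begin{theorem}
\label{th-faithful}
Let $G$ be a Carnot group of any rank and any step $k \geqslant 2$. Every $S \in \Gamma(G)$ induces on $G^{(2)}$ a linear map $(x, z) \mapsto (Ax, Bz)$ with $(A, B) \in \JJ(G)$. The resulting homomorphism
$$
\Gamma(G) \to \JJ(G)
$$
is injective. If $k = 2$, then it is an isomorphism.
\end{theorem}

\begin{theorem}
\label{th-rigid}
Assume that $G$ has rank $2$ or step $3$. If an equivalence $S : G \to G'$ induces a standard equivalence $G^{(2)} \to G'^{(2)}$, then $S$ is standard.
\end{theorem}

\begin{remark}
The first layer alone does not determine a symmetry, since the anti-automorphism $-\delta_{-1}$ is the identity on $\g_1$. Hidden symmetries occur in every step. Indeed, on a product of two non-commutative Carnot groups we have $\rho^2 = \rho_1^2 + \rho_2^2$, so $(g_1, g_2) \mapsto (g_1, g_2^{-1})$ is a hidden symmetry. Less obvious ones are given in Section~\ref{section-example}.
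\end{remark}

\begin{remark}
We do not know whether Theorem~\ref{th-rigid} holds in every rank and step. Also, non-homogeneous symmetries are described here only up to the deformation of Proposition~\ref{prop-principal}.
\end{remark}

\begin{corollary}
\label{crl-no-hidden}
Every equivalence $G \to G'$ is standard in each of the following cases:\\
{\rm (a)} $G$ is a free Carnot group, and then $\Gamma(G) \simeq \OO(r) \times \mathbb{Z}_2$;\\
{\rm (b)} $G$ has rank $2$;\\
{\rm (c)} $G$ has step $3$ and $\dim \g_2 = r(r-1)/2$.\\
In particular, these groups have no hidden symmetries. Each of them is determined, together with its metric, by its unit ball up to homogeneous diffeomorphisms.
\end{corollary}

\begin{proof}
The layers of $G$ and $G'$ have the same dimensions, so in all three cases $G^{(2)}$ and $G'^{(2)}$ are free. Identify them by the isometric isomorphism that agrees with the equivalence on $\g_1$. By Theorem~\ref{th-faithful} the equivalence then gives a linear map $\beta : J_\nu \mapsto J_{B^*\nu}$ of $\mathfrak{so}(r)$ with $\beta(J)^2 = J^2$. For a matrix $J$ of rank two this forces $\beta(J) = \pm J$. Such matrices span $\mathfrak{so}(r)$. They form a connected set if $r \geqslant 3$ and are proportional if $r = 2$. Hence $B = \pm \id$, and the equivalence is standard on $G^{(2)}$.

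Now Theorem~\ref{th-rigid} gives (b) and (c). In case (a) the group $G'$ is free too, so the map of the quotients lifts to a standard equivalence $G \to G'$. By Theorem~\ref{th-faithful} this lift coincides with the given equivalence.
\end{proof}

In applications the important Maxwell strata are hypersurfaces, because a transversal intersection of a trajectory with a hypersurface persists under perturbation. In rank two we can list all groups on which homogeneous symmetries can provide such a stratum. \emph{A Goursat group} is a Carnot group of rank two whose Lie algebra has a commutative ideal of codimension one. The Heisenberg and Engel groups are examples.

\begin{corollary}
\label{crl-rank-two}
Let $G$ have rank $2$. The union of the fixed point sets of the non-identity elements of $\Gamma(G)$ contains a hypersurface iff $G$ is a Goursat group, the Cartan group, or the group with growth vector $(2, 3, 5, 6)$ and relations
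$$
[X_1, [X_1, Z]] = [X_2, [X_2, Z]], \qquad [X_1, [X_2, Z]] = 0, \qquad \text{where } Z = [X_1, X_2].
$$
In particular, there is no such hypersurface in the free groups of rank $2$ and step at least $4$.
\end{corollary}

\begin{proof}
By Corollary~\ref{crl-no-hidden}, $\Gamma(G)$ consists of the linear maps $\pm\sigma$, where $\sigma$ runs over the closed group $K \subset \OO(2)$ of isometric automorphisms.

The maps $\pm\sigma$ with $\sigma$ a rotation form a compact commutative group, so they have finitely many fixed subspaces. Such a map can fix a hyperplane only if it is the identity on $\g_1$, i.e., equals $-\delta_{-1}$. This map fixes a hyperplane iff $k \leqslant 3$, which gives the Heisenberg, Engel and Cartan groups.

Let $k \geqslant 4$ and let $\sigma$ be a reflection on $\g_1$. It has the eigenvalue $-1$ on both $\g_1$ and $\g_2$. If $K$ is finite, a hypersurface appears iff some $-\sigma$ fixes a hyperplane. This hyperplane contains $[\g, \g]$, and it is commutative because $\sigma = -\id$ on it. So $G$ is a Goursat group. Conversely, each Goursat group has such an automorphism $\sigma$.

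If $K = \OO(2)$, the fixed subspaces form one-parameter families, so we need subspaces of codimension at most $2$. Now $\g_3$ is an irreducible plane, and a reflection has both eigenvalues $\pm 1$ on each irreducible plane. Hence the fixed subspace of $\sigma$ has codimension at least $3$. The fixed subspace of $-\sigma$ has codimension at most $2$ iff $\sigma = -\id$ on $\g_4 \oplus \dots \oplus \g_k$. The fourth layer of the free algebra is the sum of the determinant representation and an irreducible plane. So $\g_4$ must be the determinant representation. Then $\g_5$ is a quotient of the irreducible plane $\g_1 \otimes \g_4$ and must vanish. This is the last group of the list. In it the four-dimensional fixed subspaces of the maps $-\sigma$ do sweep a hypersurface.
\end{proof}

\section{\label{section-proof-1}Proof of Proposition~\ref{prop-principal} and Theorem~\ref{th-faithful}}

Consider the closed connected analytic Lagrangian submanifolds
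$$
\LL_t = e^{t\Hl}(T^*_{\id}G) \subset T^*G.
$$
Since $H$ is quadratic on fibers, $\LL_t = t^{-1}\LL_1$ for $t > 0$, and the Liouville form restricted to $\LL_1$ equals $dH$. We denote by $S_*$ the cotangent lift $\lambda \mapsto (dS^{-1})^*\lambda$ of a diffeomorphism $S$.

We use the theorem of A.\,A.~Agrachev (\cite{agrachev}, \cite[Ch.~11]{abb}). There is an open dense set $\Sigma \subset G$ such that each point of $\Sigma$ is reached by a unique minimizer $\Exp(p, \cdot)|_{[0,1]}$, and $p$ is a regular point of $\Exp(\cdot, 1)$. The function $\rho$ is smooth on $\Sigma$, and the graph of $d(\rho^2/2)$ over $\Sigma$ is an open subset of $\LL_1$.

A homogeneous diffeomorphism is polynomial and triangular:
\begin{equation}
\label{eq-triangular}
S(x_1, \dots, x_k)_j = B_j x_j + q_j(x_1, \dots, x_{j-1}), \qquad x_j \in \g_j,
\end{equation}
where $B_j$ is invertible and $q_j \circ \delta_\varepsilon = \varepsilon^j q_j$. So it descends to each $G^{(j)}$, and also to the quotients by a subspace $\mathfrak{n} \subset \g_k$ and by its image $B_k \mathfrak{n}$. The distance in a quotient is the minimum of $\rho$ over a fiber. Hence equivalences descend to equivalences.

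\begin{lemma}
\label{lemma-Lagrangian}
{\rm (1)} A diffeomorphism $S$ of $G$ is a symmetry iff $S_* \LL_1 = \LL_1$. Symmetries preserve $\rho$.\\
{\rm (2)} If $S : G \to G'$ is an equivalence, then $S_* \LL_t = \LL'_t$ and $H' \circ S_* = H$ on $\LL_t$ for all $t > 0$.
\end{lemma}

\begin{proof}
Notice first that $S_* \LL_1 = \LL'_1$ implies both conclusions of (2). Indeed, $S_*$ preserves the Liouville form, so $H' \circ S_* - H$ is constant on $\LL_1$. The constant is zero because both functions have minimum zero there. The case of any $t$ follows by scaling the fibers.

(1) If $S_* \LL_1 = \LL_1$, we can therefore take $s(p, t) = (e^{-t\Hl} S_* e^{t\Hl} p, \, t)$. Moreover, over $g \in \Sigma$ there is $\lambda \in \LL_1$ with $2H(\lambda) = \rho(g)^2$, and the extremal ending at $S_*\lambda$ shows that $\rho(Sg) \leqslant \rho(g)$. By continuity this holds on $G$. The same is true for $S^{-1}$, so $\rho \circ S = \rho$.

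Conversely, let $S$ be a symmetry. Regular points of the analytic map $E = \Exp(\cdot, 1)$ are dense. If $p \in \mathcal{W}$ is regular and $s(p, 1) = (p', 1)$, then $p'$ is regular. Near $e^{\Hl}p$ and $e^{\Hl}p'$ the manifold $\LL_1$ is the graph of $df$ and $df'$, where $f$ and $f'$ are the compositions of $H$ with the local inverses of $E$. Since $f' \circ S = f$, we get $S_* e^{\Hl}p = e^{\Hl}p'$. By density $S_*\LL_1 \subset \LL_1$, and the same holds for $S^{-1}$.

(2) Over $\Sigma \cap S^{-1}\Sigma'$ the map $S_*$ takes the graph of $d(\rho^2/2)$ into $\LL'_1$. Thus the analytic map $\pi \circ e^{-\Hl'} \circ S_* \circ e^{\Hl} : \g^* \to G'$ equals $\id$ on an open set, hence everywhere. So $S_*\LL_1 \subset \LL'_1$, and we apply the same argument to $S^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~$\ref{prop-principal}$]
By Lemma~\ref{lemma-Lagrangian}, $\Gamma(G)$ is the set of homogeneous symmetries. It acts faithfully and linearly on the finite-dimensional space of polynomials of weighted degree at most $k$. Its image is closed and preserves the supremum norm over the unit ball. So $\Gamma(G)$ is a compact Lie group.

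Let $S$ be a symmetry. Since $(\delta_\varepsilon)_* \LL_1 = \varepsilon^{-2}\LL_1$, the maps $\delta_\varepsilon^{-1} S \delta_\varepsilon$ are symmetries. From $\rho \circ S = \rho$ we get $|S(g)_j| \leqslant C \rho(g)^j$. Therefore $\varepsilon^{-j} S(\delta_\varepsilon g)_j$ extends smoothly to $\varepsilon = 0$. The limit map is homogeneous and preserves $\rho$. Its inverse is the limit map of $S^{-1}$.
\end{proof}

The next lemma is our source of symmetries. It says that $H$ can be replaced by any quadratic Hamiltonian with the same restriction to $\LL_1$.

\begin{lemma}
\label{lemma-other-Hamiltonian}
Let $Q \in C^\infty(T^*G)$ be a quadratic form on each fiber, and let $Q = H$ on $\LL_1$. If an analytic diffeomorphism $S$ fixes $\id$ and $Q \circ S_* = Q$, then $S$ is a symmetry.
\end{lemma}

\begin{proof}
The function $Q - H$ vanishes on $\LL_t$ for all $t \geqslant 0$. Let $\lambda(t)$ be a trajectory of $\vec{Q}$ starting in $T^*_{\id}G$. Then $e^{-t\Hl}\lambda(t)$ is a trajectory of the non-autonomous Hamiltonian $(Q - H) \circ e^{t\Hl}$. This Hamiltonian vanishes on the Lagrangian submanifold $T^*_{\id}G$, so its vector field is tangent to it. Hence $\lambda(t) \in \LL_t$.

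For small $p \in \g^*$ the points $e^{\vec{Q}}p$ are defined and fill an open subset of $\LL_1$. For them $S_* e^{\vec{Q}} p = e^{\vec{Q}} S_* p \in \LL_1$. Analytic continuation, as in Lemma~\ref{lemma-Lagrangian}~(2), gives $S_*\LL_1 = \LL_1$.
\end{proof}

\begin{lemma}
\label{lemma-step-two}
If $k = 2$, then $\Gamma(G) = \JJ(G)$.
\end{lemma}

\begin{proof}
Let $(\xi, \nu)$ be the momenta conjugate to $(x, z) \in \g_1 \oplus \g_2$. Then $H = \frac12 |\xi + \frac12 J_\nu x|^2$, the covector $\nu$ is constant along extremals, and the extremal with initial covector $(v, \nu)$ satisfies
\begin{equation}
\label{eq-step-two}
u(t) = e^{tJ_\nu} v, \qquad \dot x = u, \qquad \dot z = \tfrac12 [x, u], \qquad \xi = v + \tfrac12 J_\nu x = \tfrac12 (u + v).
\end{equation}

Let $S(x, z) = (Ax, Bz + q(x))$ belong to $\Gamma(G)$. Passing to $G^{(1)}$ we see that $A$ is orthogonal. The equality $\rho(x, z) = |x|$ holds iff $z = 0$, so $q = 0$. By~\eqref{eq-step-two}, on $\LL_1$ for small $\nu$ the vector $x$ is arbitrary and
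$$
\xi = \psi(J_\nu^2)\, x, \qquad \text{where} \quad \psi(t) = \tfrac{\sqrt t}{2} \coth \tfrac{\sqrt t}{2} = 1 + \tfrac{t}{12} + \dots
$$
Since $S_*$ preserves $\LL_1$, we have $A \psi(J_{B^*\nu}^2) = \psi(J_\nu^2) A$ for small $\nu$. The function $\psi$ is invertible near zero, so $(A, B) \in \JJ(G)$.

Conversely, $|u| = |v|$ along extremals. Hence on $\LL_1$ the Hamiltonian $H$ coincides with
$$
Q = \tfrac14 |\xi + \tfrac12 J_\nu x|^2 + \tfrac14 |\xi - \tfrac12 J_\nu x|^2 = \tfrac12 |\xi|^2 - \tfrac18 \langle J_\nu^2 x, x \rangle .
$$
Elements of $\JJ(G)$ preserve $Q$, and Lemma~\ref{lemma-other-Hamiltonian} applies.
\end{proof}

This $Q$ is the mean of the left- and right-invariant Hamiltonians. For groups of Heisenberg type it is the symbol of the Baouendi--Grushin operator, to which the sub-Laplacian is known to reduce on cylindrical functions (see for example~\cite{garofalo-tralli}).

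Now let $k \geqslant 3$ and $\bar G = G^{(k-1)}$. By induction it remains to prove that the homomorphism $\Gamma(G) \to \Gamma(\bar G)$ is injective. Write points of $G$ as $(y, w)$, where $y \in \bar G$ and $w \in \g_k$. We call a map $F = w - q(y)$, where $q : \bar G \to \g_k$ is a polynomial with $q \circ \delta_\varepsilon = \varepsilon^k q$, \emph{a height}. The pair $(y, F)$ is a coordinate system on $G$. \emph{The reflection} of the height $F$ is the map
$$
R(y, F) = (y, -F).
$$
The injectivity follows from Lemmas~\ref{lemma-averaging} and~\ref{lemma-no-reflection}.

\begin{lemma}
\label{lemma-averaging}
Assume that the kernel $K$ of $\Gamma(G) \to \Gamma(\bar G)$ is non-trivial. Then on the quotient of $G$ by some hyperplane of $\g_k$ the reflection of some height is an equivalence.
\end{lemma}

\begin{proof}
By~\eqref{eq-triangular} the compact group $K$ acts affinely on each fiber of $G \to \bar G$. Let $q(y)$ be the barycenter of the orbit of $(y, 0)$, and let $F = w - q(y)$. In the coordinates $(y, F)$ the action is linear: $S(y, F) = (y, B_S F)$ for $S \in K$. The subspace of $K$-fixed vectors of $\g_k$ is proper. After passing to the quotient by this subspace, we can assume that $\int_K B_S \, dS = 0$, where $dS$ is the normalized Haar measure.

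The horizontal frame has the form $X_i = \bar X_i + a_i(y)$, where $\bar X_i$ is the frame of $\bar G$ and $a_i(y) \in \g_k$. Let $(\eta, \mu)$ be the momenta conjugate to $(y, F)$. In the averaged Hamiltonian the mixed terms disappear:
$$
Q = \int_K H \circ S_* \, dS = \frac12 \sum_i \eta(\bar X_i)^2 + \frac12 \sum_i \int_K \mu\bigl(B_S^{-1} a_i(y)\bigr)^2 \, dS .
$$
By Lemma~\ref{lemma-Lagrangian}~(2), $Q = H$ on $\LL_1$. The function $Q$ does not depend on $F$ and is even in $\mu$, so it is preserved by $R_*$. Hence $R \in \Gamma(G)$ by Lemma~\ref{lemma-other-Hamiltonian}. Finally, $R$ descends to the quotient by any hyperplane of $\g_k$.
\end{proof}

\begin{lemma}
\label{lemma-no-reflection}
If $k \geqslant 3$ and $\dim \g_k = 1$, then the reflection of a height is never an equivalence.
\end{lemma}

\begin{proof}
Assume that $R \in \Gamma(G)$, and identify $\g_k$ with $\R$. Let $M > 0$ be the maximum of $F$ on the ball $\mathcal{B} = \{\rho \leqslant 1\}$. Since $R\mathcal{B} = \mathcal{B}$, the minimum equals $-M$. Let $c$ be the central element $(0, 2M)$, so that $F(gc) = F(g) + 2M$. We call \emph{a loop} any horizontal curve $\gamma : [0, 2] \to G$ of speed at most $1$ from $\id$ to $c$. Loops exist. Indeed, if $g \in \mathcal{B}$ and $F(g) = M$, then $c = g \, R(g)^{-1}$, so $\rho(c) \leqslant 2$.

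First, we show that loops are normal and uniformly smooth. Extend the control $u$ of a loop with period $2$, then $\gamma(\tau + 2) = \gamma(\tau) c$. For each $\tau$ both points
$$
g_\tau = \gamma(\tau)^{-1}\gamma(\tau + 1), \qquad g_\tau c^{-1} = \gamma(\tau + 2)^{-1}\gamma(\tau + 1)
$$
lie in $\mathcal{B}$. Their heights differ by $2M$, so $F(g_\tau) = M$. Thus $u_\tau = u(\tau + \cdot)$ maximizes $F \circ \End$ on the unit ball of $L^2([0, 1], \g_1)$, where $\End$ is the endpoint map. This functional is homogeneous of degree $k$. Hence $\|u_\tau\| = 1$ and
$$
\varkappa \, d_{g_\tau}F \circ D_{u_\tau}\End = \langle u_\tau, \cdot \rangle_{L^2}, \qquad \varkappa = \frac{1}{kM}.
$$
By the Lagrange multiplier description of extremals~\cite[Ch.~8]{abb}, $u_\tau$ is the control of the normal extremal with terminal covector $\varkappa \, d_{g_\tau}F$. These covectors lie in the compact set $\{\varkappa \, d_gF \ | \ g \in \mathcal{B}\}$. Since $\tau$ is arbitrary, $u$ is analytic on $\R$, and
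\begin{equation}
\label{eq-bounds}
|u^{(j)}(t)| \leqslant C_j, \qquad t \in \R, \quad j = 0, 1, 2, \dots,
\end{equation}
with constants that do not depend on the loop. By analyticity the whole loop is a normal extremal trajectory whose covector equals $\varkappa$ on $\g_k$.

Second, we find two flows that preserve the set of such covectors. Write $p = (\bar p, \mu) \in \bar\g^* \times \R$. In the left trivialization the vertical part of the Hamiltonian system is $\dot p(X) = p([u, X])$, where $u \in \g_1$ is dual to $p|_{\g_1}$. For a fixed $\mu$ this is a complete polynomial vector field on $\bar\g^*$:
$$
V_\mu = V_0 + \mu W, \qquad W(\bar p) = [u, \cdot\,]\big|_{\g_{k-1}} \in \g_{k-1}^* .
$$
Consider the non-empty closed set
$$
P = \{ \bar p \in \bar\g^* \ | \ |u| = 1, \ \Exp((\bar p, \varkappa), 2) = c \}.
$$
Along an extremal, $p(t)$ is obtained from $p(0)$ by the coadjoint action of the current point. So, if an extremal reaches a central element at time $2$, then $p(t)$ has period $2$, and every shifted extremal reaches the same element at time $2$. Hence the flow of $V_\varkappa$ preserves $P$. For the same reason, a covector with left trivialization $p$ over a central element $c'$ belongs to $\LL_2$ iff $\Exp(p, 2) = c'$.

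We have $R(gc) = R(g)c^{-1}$, and $q$ has no linear terms. Therefore $R_*$ takes the covector $(\bar p, \varkappa)$ over $c$ to the covector $(\bar p, -\varkappa)$ over $c^{-1}$. Since $R_*\LL_2 = \LL_2$, we obtain
\begin{equation}
\label{eq-second-description}
P = \{ \bar p \in \bar\g^* \ | \ |u| = 1, \ \Exp((\bar p, -\varkappa), 2) = c^{-1} \}.
\end{equation}
So the flow of $V_{-\varkappa}$ preserves $P$ as well. By the Lie--Trotter formula, the closed set $P$ is invariant under the flow of $V_\varkappa - V_{-\varkappa} = 2\varkappa W$.

Third, we use the assumption $k \geqslant 3$. The field $W$ depends only on $u$ and does not change $u$. Hence its trajectories are $\bar p + tW(\bar p)$, $t \in \R$. The polynomial maps $f_j = V_\varkappa^j u$ give the derivatives $u^{(j)}(0)$ of the control, so they are bounded on $P$ by~\eqref{eq-bounds}. A polynomial bounded on a line is constant on it, thus $W f_j = 0$ on $P$. It follows by induction that $V_{-\varkappa}^j u = f_j$ on $P$. Indeed, this equality can be differentiated along $V_{-\varkappa}$, whose flow preserves $P$, and this gives
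$$
V_{-\varkappa}^{j+1} u = V_{-\varkappa} f_j = f_{j+1} - 2\varkappa W f_j = f_{j+1} \qquad \text{on } P.
$$
So for $\bar p \in P$ the analytic controls of the extremals with initial covectors $(\bar p, \varkappa)$ and $(\bar p, -\varkappa)$ coincide. Then their endpoints coincide, and~\eqref{eq-second-description} gives $c = c^{-1}$. This contradicts $M > 0$.
\end{proof}

Theorem~\ref{th-faithful} is proved. $\Box$

\section{\label{section-proof-2}Proof of Theorem~\ref{th-rigid}}

The inversion is an equivalence and an anti-automorphism. Composing with it, we can assume that $S$ induces an isomorphism of the quotients of step two. By induction on the step we can also assume that $k \geqslant 3$ and that $S$ induces an isomorphism of $\bar G = G^{(k-1)}$ onto $G'^{(k-1)}$. This isomorphism is isometric on $\g_1$, and we use it to identify the two quotients. Then $S(y, w) = (y, Bw + q(y))$, and the horizontal frame of $G'$ is transported by $S^{-1}$ to $X_i + b_i(y)$, where $b_i : \bar G \to \g_k$ are polynomials.

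If all $b_i$ vanish, then $S$ takes left-invariant vector fields to left-invariant vector fields, so it is an isomorphism. Therefore we fix $\mu \in \g_k^*$, put $b = \sum \mu(b_i) X_i : \bar G \to \g_1$, and prove that $b = 0$.

\begin{lemma}
\label{lemma-orthogonal}
For each normal extremal trajectory $y(t)$ of $\bar G$ with $y(0) = \id$ and control $u(t)$ we have $\langle u(t), b(y(t)) \rangle = 0$ for $t > 0$.
\end{lemma}

\begin{proof}
Let $\bar p$ be its initial covector. Consider the extremal of $G$ with initial covector $(\bar p, \varepsilon\mu)$. By Lemma~\ref{lemma-Lagrangian}~(2), along this extremal
$$
0 = H' \circ S_* - H = \varepsilon \langle u, b \rangle + \tfrac12 \varepsilon^2 |b|^2 .
$$
Divide by $\varepsilon$ and let $\varepsilon \to 0$.
\end{proof}

\begin{lemma}
\label{lemma-rank-two}
If $r = 2$, then $b = 0$.
\end{lemma}

\begin{proof}
Otherwise $b \neq 0$ on some connected open subset of the set $\Sigma$ of $\bar G$. The horizontal gradient of the distance $\bar\rho$ is the unit terminal velocity of the minimizer. By Lemma~\ref{lemma-orthogonal} it is the vector $\pm b/|b|$ turned through a right angle. So $\bar X_1\bar\rho$ and $\bar X_2\bar\rho$ belong to the field of rational functions of $y$ and $|b|$. This field is preserved by polynomial vector fields. Taking commutators, we see that it contains all partial derivatives of $\bar\rho$. By Euler's identity for dilations it contains $\bar\rho$ too.

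The initial covector of the minimizer is the right trivialization of $d(\bar\rho^2/2)$. Thus a local inverse of the map $\Exp(\cdot, 1)$ of $\bar G$ is algebraic, and then $\Exp(\cdot, 1)$ itself is algebraic. Being analytic on $\bar\g^*$, it is a Nash map, and so is its restriction to any affine line. Take the line of covectors with $u(0) = X_1$, $p([X_1, X_2]) = \nu$ and zero higher components. On this line the first coordinate of $\Exp(p, 1)$ equals $\sin\nu/\nu$, which is not algebraic.
\end{proof}

\begin{lemma}
\label{lemma-step-three}
If $k = 3$, then $b = 0$.
\end{lemma}

\begin{proof}
The equivalence $g \mapsto S^{-1}(-S(-g))$ is trivial on $G^{(2)}$. By Theorem~\ref{th-faithful} it is the identity, i.e., $S$ is odd. So $q(x, z)$ has no terms bilinear in $x \in \g_1$, $z \in \g_2$, and depends only on $x$. The equality $\rho = |x|$ holds only on $\g_1$, hence $q = 0$.

Transport the bracket of $\g'$ to $\g$ by the linear map $S$, and put
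$$
T(x, z) = \mu([x, z]' - [x, z]), \qquad \tau(x, y, v) = T(x, [y, v]), \qquad x, y, v \in \g_1, \quad z \in \g_2.
$$
By the Jacobi identity the cyclic sum of $\tau$ is zero. The Campbell--Hausdorff formula gives
\begin{equation}
\label{eq-b}
\langle u, b(x, z) \rangle = -\tfrac12 T(u, z) + \tfrac1{12} \tau(x, x, u).
\end{equation}

For $\nu$ in an open dense subset of $\g_2^*$ the distinct positive eigenvalues $\omega_j^2$ of $-J_\nu^2$ and their eigenspaces $E_j$ depend smoothly on $\nu$. For $v \in E_j$ and $\nu' \in \g_2^*$ the first order perturbation formula reads
$$
2\nu'([v, J_\nu v]) = 2\langle J_{\nu'} v, J_\nu v \rangle = |v|^2 \, \partial_{\nu'} \omega_j^2 .
$$
So $[v, J_\nu v] = |v|^2 \zeta_j$, where $\zeta_j \in \g_2$ does not depend on $v \in E_j$.

Take the trajectory~\eqref{eq-step-two} with $v = \sum v_j$, $v_j \in E_j$. Then $x(t)$ is bounded, and $\dot z$ is a trigonometric polynomial with mean value $\Omega = \sum |v_j|^2 \zeta_j / (2\omega_j^2)$. By~\eqref{eq-b} and Lemma~\ref{lemma-orthogonal}, the function $t \, T(u(t), \Omega)$ is bounded for $t > 0$. Hence the trigonometric polynomial $T(u(t), \Omega)$ vanishes, and $T(v_i, \Omega) = 0$ for each $i$. Since the $v_j$ are arbitrary, $T(E_i, \zeta_j) = 0$ for all $i, j$. The vector $z_\nu = \sum_l [X_l, J_\nu X_l]$ equals $\sum (\dim E_j) \zeta_j$. We conclude, by continuity for all $\nu$, that
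\begin{equation}
\label{eq-trace}
T(J_\nu x, z_\nu) = 0, \qquad x \in \g_1 .
\end{equation}

Choose a basis $\nu_\alpha$ of $\g_2^*$ such that the matrices $J_\alpha = J_{\nu_\alpha}$ satisfy $\tr (J_\alpha^{\top} J_\beta) = \delta_{\alpha\beta}$. Then $z_{\nu_\alpha}$ is the dual basis. Define $t_\alpha \in \g_1$ by $\langle t_\alpha, x \rangle = T(x, z_{\nu_\alpha})$. Then $\tau(x, y, v) = \sum \langle t_\alpha, x \rangle \langle J_\alpha y, v \rangle$, and~\eqref{eq-trace} means that $J_\alpha t_\beta + J_\beta t_\alpha = 0$. The components of $\tau$ are skew in the last two indices and satisfy $\tau_{ijl} = \tau_{jil} - \tau_{lij}$. Therefore
$$
\sum \tau_{ijl}^2 = 2 \sum \tau_{ijl} \tau_{jil} = 2 \sum_{\alpha, \beta} \langle J_\alpha t_\beta, J_\beta t_\alpha \rangle = -2 \sum_{\alpha, \beta} |J_\alpha t_\beta|^2 \leqslant 0.
$$
So $\tau = 0$. Since $\g_2 = [\g_1, \g_1]$, we get $T = 0$ and $b = 0$.
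\end{proof}

Theorem~\ref{th-rigid} follows from Lemmas~\ref{lemma-rank-two} and~\ref{lemma-step-three}. $\Box$

\section{\label{section-example}A hidden reflection on groups defined by 3-forms}

Let $\varphi$ be an exterior 3-form on the Euclidean space $\R^n$. Define a product by $\langle x \times y, \nu \rangle = \varphi(x, y, \nu)$. \emph{The comass} of $\varphi$ is its maximum on triples of unit vectors. Consider the Carnot group $G_\varphi$ with
$$
\g_1 = \R e_0 \oplus \R^n, \qquad \g_2 = \R^n, \qquad [(x_0, x), (y_0, y)] = x_0 y - y_0 x + x \times y .
$$
For $\varphi = 0$ this is the group studied in~\cite{navrat-zalabova} (see also~\cite{li, montanari-morbidelli}). The volume form of $\R^3$ and the associative form of $\R^7$ give the quaternionic and octonionic Heisenberg groups, whose cut loci are described in~\cite{autenried-molina}. All of these groups have many isometric automorphisms. We will see that one reflection is enough to find the cut time, and that it survives when the automorphisms disappear.

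For $0 \neq \nu \in \R^n \simeq \g_2^*$ denote by $\Pi_\nu \subset \g_1$ the plane spanned by $e_0$ and $\nu$.

\begin{theorem}
\label{th-forms}
Assume that $\varphi \neq 0$ has comass at most $1$. Let $\gamma(t) = \Exp((v, \nu), t)$, where $|v| = 1$, $\nu \neq 0$ and $v$ is not orthogonal to $\Pi_\nu$. Then\\
{\rm (1)} the map $R(x_0, x, z) = (-x_0, x, z)$ is a hidden symmetry of $G_\varphi$;\\
{\rm (2)} the cut time of $\gamma$ equals $t_* = 2\pi/|\nu|$, and the point $\gamma(t_*)$ is fixed by $R$;\\
{\rm (3)} if in addition the comass is less than $1$, the stabilizer of $\varphi$ in $\OO(n)$ is trivial and $v \notin \Pi_\nu$, then no standard symmetry except the identity fixes $\gamma(t_*)$.
\end{theorem}

\begin{proof}
(1) We have $J_\nu(x_0, x) = (-\langle \nu, x \rangle, \ x_0 \nu + \nu \times x)$. The plane $\Pi_\nu$ is invariant, and $J_\nu^2 = -|\nu|^2$ on it. So $e_0$ is an eigenvector of all the symmetric operators $J_\nu^2$, and $R \in \JJ(G_\varphi) = \Gamma(G_\varphi)$. The brackets $[e_0, y]$ show that $R$ is not an automorphism. The brackets $x \times y$ show that it is not an anti-automorphism.

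(2) On $\Pi_\nu^\perp$ the operator $J_\nu$ is $x \mapsto \nu \times x$, so the bound on the comass gives $\|J_\nu\| = |\nu|$. In any group of step two, the unit speed trajectory~\eqref{eq-step-two} is optimal at least up to the time $2\pi/\|J_\nu\|$ (H.-Q.~Li~\cite{li}, see~\cite[Corollary~2]{li-zhang}). So the cut time is at least $t_*$.

At the time $t_*$ the projection of $\gamma$ to $\Pi_\nu$ completes a circle. Hence $x_0(t_*) = 0$, and $R$ fixes $\gamma(t_*)$. Let $v_0 = \langle v, e_0 \rangle$, and let $\lambda \in \LL_{t_*}$ be the terminal covector. By~\eqref{eq-step-two} its momentum $\xi$ satisfies $\langle \xi, e_0 \rangle = v_0$. The covector $R_*\lambda \in \LL_{t_*}$ has the same base point and the same $\nu$, while $\xi$ is replaced by $\xi - 2v_0e_0$. By~\eqref{eq-step-two} again, it is the end of the extremal with initial velocity $v - 2v_0e_0$. So if $v_0 \neq 0$, then $\gamma(t_*)$ is a Maxwell point, and the cut time equals $t_*$.

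If $v_0 = 0$, then $\langle u(\varepsilon), e_0 \rangle \neq 0$ for small $\varepsilon > 0$, because the projection of $u$ to $\Pi_\nu$ is nonzero and rotates. The previous argument, applied to the trajectory starting at $\gamma(\varepsilon)$, shows that the cut time of $\gamma$ is at most $t_* + \varepsilon$. It remains to let $\varepsilon \to 0$.

(3) Now $\Pi_\nu$ is the eigenspace of the largest eigenvalue of $-J_\nu^2$, and these planes intersect in $\R e_0$. Hence for $(A, B) \in \JJ(G_\varphi)$ we have $A = \pm(1, O)$ with $O \in \OO(n)$. Assume that $B[X, Y] = \epsilon [AX, AY]$, where $\epsilon = \pm 1$. The brackets $[e_0, y]$ give $B = \epsilon O$, and then the remaining brackets give $O(x \times y) = Ox \times Oy$. So $O$ preserves $\varphi$ and is the identity. Thus the standard symmetries are $(\pm\id, \pm\id)$, and a fixed point of a non-trivial one lies in $\g_1 \cup \g_2$.

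The point $\gamma(t_*)$ is not in $\g_1$, since the minimizer $\gamma|_{[0, t_*]}$ is not a straight segment. It is not in $\g_2$ either. Indeed, $t_* \|J_\nu|_{\Pi_\nu^\perp}\| < 2\pi$, so the operator $\int_0^{t_*} e^{tJ_\nu} \, dt$ is invertible on $\Pi_\nu^\perp$, and $v$ has a nonzero component there.
\end{proof}

\begin{example}
The assumptions of item~(3) can be satisfied. Index the coordinates of $\R^9$ by the points of the affine plane over the field with three elements, and put
$$
\varphi = \sum_{\ell = \{i, j, l\}} c_\ell \, dx_i \wedge dx_j \wedge dx_l ,
$$
where the sum is over the twelve lines, each ordered in some way. Choose the $c_\ell$ nonzero, so small that the comass is less than $1$, and such that the nine numbers $m_i = \sum_{\ell \ni i} c_\ell^2$ are distinct.

Two lines share at most one point, so $|\varphi(\nu, \cdot, \cdot)|^2 = \sum m_i \nu_i^2$. Hence an orthogonal map preserving $\varphi$ is diagonal, with an even number of entries $-1$ on each line. Suppose that some entry is $-1$. Then each of the four lines through this point contains exactly one more such entry, so there are five in total. But three parallel lines cover the plane, so the total is even. Thus the stabilizer of $\varphi$ is trivial.

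We get a family of groups with growth vector $(10, 19)$ that have only four standard symmetries. The three non-trivial ones do not fix the cut point of a generic extremal trajectory, while the hidden reflection does and gives the cut time.
\end{example}

\end{document}
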